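# Efficient Inference from Very Many Data Batches without Changing the Map-step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MapReduce approach to estimating functions, each of $K$ data batches reports an estimate, a sensitivity matrix and a variability matrix. Weighted averages of the estimates generally lose the root-$n$ rate once $K$ exceeds $n^{1/2}$, and existing remedies return to the data. This paper asks whether that limit belongs to the three summaries or only to the averaging. For smooth estimating functions and randomly partitioned data, we recover the bias to every order from the variation of the summaries across batches, in two settings. If the parameter has dimension at least five and the skewness tensor of the estimating function is generic, the resulting Reduce-step is as efficient as the full-data estimator for $n^{1/2}\ll K\le n^{1-\delta}$, for every $\delta>0$. If the parameter is scalar, the root-$n$ rate survives, but the variance is multiplied by $5/2,\ 35/8,\ 105/16,\dots$ as $K$ passes $n^{1/2},\ n^{3/4},\ n^{5/6},\dots$. A local minimax bound shows that each of these constants is optimal. Neither procedure needs to know the estimating function.

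## 1. Introduction

Divide-and-conquer inference fits a model separately to many batches in a Map-step and combines the fits in a Reduce-step. Let $n=Km$ independent and identically distributed observations be split into $K$ batches of size $m$, and let $\theta_0\in\mathbb R^p$ solve $E\psi(W;\theta)=0$. Write $s=-E\dot\psi(W;\theta_0)$ for the sensitivity matrix, $v=\operatorname{Var}\psi(W;\theta_0)$ for the variability matrix, and $\mathbf j=s^Tv^{-1}s$ for the Godambe information.

In the framework of Zhou and Song (2017), batch $k$ solves its own estimating equation and reports $T_k=(\hat\theta_k,\hat S_k,\hat V_k)$, where
$$
\hat S_k=-\frac1m\sum_{i=1}^m\dot\psi(W_i^{(k)};\hat\theta_k),\qquad
\hat V_k=\frac1m\sum_{i=1}^m\psi(W_i^{(k)};\hat\theta_k)\psi(W_i^{(k)};\hat\theta_k)^T .
$$
Their Reduce-step is implemented by averaging the $\hat\theta_k$ with weights $\hat S_k^T\hat V_k^{-1}\hat S_k$. Its efficiency is established for $K=O(n^{1/2-\delta})$. The restriction arises because each batch has a bias of order $m^{-1}$, which averaging leaves in place. Two questions follow.

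- (a) Can a Reduce-step that sees only $T_1,\dots,T_K$, and is not told $\psi$, keep the root-$n$ rate when $K\gg n^{1/2}$?
- (b) If so, what is the smallest variance it can have?

The same kind of restriction runs through the literature on averaging; see Lin and Xi (2011), Zhang et al. (2013), Rosenblatt and Nadler (2016) and, for general estimated weights, Guerre and Wang (2026). Methods that relax it obtain something more from the data. Zhang et al. (2013) refit on subsamples. Gu and Chen (2022) reach $K=o(n^{2/3})$ by splitting each batch and estimating its bias locally. Higher-order corrections, such as those of Withers and Nadarajah (2012), need further derivatives evaluated on the observations. Jordan et al. (2019) use further rounds of communication. None of these can be applied when only the summaries remain. Liu and Ihler (2014) bound the information lost in combining local maximum likelihood estimates, but in a known model with a fixed number of batches.

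The idea of this paper is that the $K$ reports form a large sample from the distribution of $T_k$, whose cumulants contain information that no single report does. Suppose that $s=v=I$, and let $c_{abd}=E(\psi_a\psi_b\psi_d)$. The leading bias turns out to be determined by $c$ and the covariance matrix of $T_k$. After regression on $\hat\theta_k$, the entries of $m^{1/2}\hat V_k$ have limiting covariances
$$
\Gamma_{ab,de}=E(\psi_a\psi_b\psi_d\psi_e)-\delta_{ab}\delta_{de}-\sum_r c_{abr}c_{der}. \tag{1}
$$
The fourth moment is symmetric in its indices, so it cancels from $\Gamma_{ab,de}-\Gamma_{ad,be}$. What remains is a system of quadratic equations for $c$. In five or more dimensions this system generically determines $c$ locally. In one dimension it is empty, and $c$ must be learned from the skewness of the $\hat\theta_k$, which is much noisier.

The objective of this paper is to carry this argument to all orders. It has three aspects.

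1. *Scalability.* In both settings, bias of every order can be removed in the Reduce-step (Theorem 1).
2. *Efficiency.* In the generic multivariate setting, this costs nothing asymptotically (Theorem 2).
3. *Optimality.* In the scalar setting, each further order costs an explicit factor in variance, and no Reduce-step valid for general estimating functions can pay less (Theorems 3 and 4).

Section 2 introduces the cumulants and the genericity condition. Section 3 defines the estimator, and Section 4 gives its large sample properties. Section 5 discusses implementation, Section 6 gives examples, and Section 7 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Cumulants of the Map-step summaries

### 2.1 Weighted cumulants

Reweight the law of $T_k$ in proportion to $1/|\det\hat S_k|$, after discarding a negligible event specified in Appendix A. This weight cancels the Jacobian in the density formula for the root of an estimating equation (Field, 1982; Skovgaard, 1990; Almudevar et al., 2000).

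For $\alpha=(a,b,l)$, let $\kappa_\alpha=\kappa_{abl}$ be $m^{a+b+l-1}$ times the array of joint cumulants of the weighted law with $a$ arguments from $\hat\theta_k$, $b$ from $\hat V_k$ and $l$ from $\hat S_k$. We call $|\alpha|=a+b+l$ its *order* and $a+2b+2l$ its *grade*. Each $\kappa_\alpha$ has a finite limit as $m\to\infty$.

Let $\hat\kappa_\alpha$ be the same quantity for the weighted empirical distribution of $T_1,\dots,T_K$. Thus $\hat\kappa_{100}$ is a weighted mean of the $\hat\theta_k$. Appendix B.5 shows that
$$
\hat\kappa_\alpha-\kappa_\alpha=O_p\big(m^{|\alpha|/2-1}K^{-1/2}\big). \tag{2}
$$
A correction of size $m^{-i}$ therefore adds negligible noise if it uses cumulants of order at most $2i$. It adds noise of size $n^{-1/2}$ if it uses order $2i+1$.

### 2.2 Rigidity

Let $c=E\{v^{-1/2}\psi(W;\theta_0)\}^{\otimes3}$ be the skewness tensor. Write $c(x,y)$ for the vector satisfying $\langle c(x,y),z\rangle=c(x,y,z)$ for all $z$, and define
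$$
\mathcal G(c)(x,y,z,w)=\langle c(x,y),c(z,w)\rangle-\langle c(x,z),c(y,w)\rangle .
$$
We call $c$ *rigid* if the derivative of $\mathcal G$ at $c$ is injective on symmetric 3-tensors. Equivalently, $U=0$ is the only symmetric 3-tensor for which
$$
\langle c(x,y),U(z,w)\rangle+\langle U(x,y),c(z,w)\rangle \tag{3}
$$
is symmetric in all four arguments.

**Proposition 1.** *If $p\ge5$, every symmetric 3-tensor outside a proper algebraic subset is rigid.*

The proof is in Appendix B.7. The term is borrowed from the study of the Gauss equations (Berger et al., 1983). The map $\mathcal G$ also gives the curvature of a Hessian metric (Amari and Armstrong, 2014). No tensor is rigid when $p\le4$: this follows by counting dimensions for $p\le3$, and from the curvature identities of Amari and Armstrong for $p=4$.

## 3. Meta estimation from the summaries

### 3.1 Recovering the bias

**Theorem 1.** *Assume (C1)–(C3) in Appendix A, and suppose that either $c$ is rigid or $p=1$. There are functions $\Theta_1,\Theta_2,\dots$, smooth near the limiting cumulants, such that for every fixed $J$,*
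$$
\theta_0=\kappa_{100}+\sum_{i=1}^Jm^{-i}\Theta_i(\kappa)+O(m^{-J-1}). \tag{4}
$$

*(a) If $c$ is rigid, $\Theta_i$ involves only cumulants of order at most $2i$. It depends on $\psi$ and the law of $W$ only through the choice of the local inverse of $\mathcal G$ near $c$.*

*(b) If $p=1$, $\Theta_i$ is a universal rational function of the cumulants of grade at most $2i+1$. At the limiting cumulants,*
$$
\frac{\partial\Theta_i}{\partial\kappa_{2i+1,0,0}}=\frac{(-\mathbf j/2)^i}{i!}. \tag{5}
$$

The proof, in Appendices B.1–B.4, constructs each $\Theta_i$ by a finite recursion. The coefficients in (5) are those of the linear terms in Haldane's (1942) expansion for the mode of a nearly normal distribution.

### 3.2 Definition

The proposed meta estimator is
$$
\tilde\theta_J=\hat\kappa_{100}+\sum_{i=1}^Jm^{-i}\Theta_i(\hat\kappa). \tag{6}
$$
In case (a), the local inverse of $\mathcal G$ is selected from the summaries by the rule in Section 5. Where (6) is undefined, set $\tilde\theta_J=0$.

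## 4. Large sample properties

Throughout, $m\to\infty$, and $x\ll y$ means $x/y\to0$.

### 4.1 Asymptotic normality

**Theorem 2.** *Assume (C1)–(C3) and that $c$ is rigid. Suppose that $n^{1/2}\ll K\le n^{1-\delta}$ for some $\delta>0$, and let $J$ be the integer with $m^{2J-3/2}\le K<m^{2J+1/2}$. Then*
$$
\sqrt n(\tilde\theta_J-\theta_0)=n^{-1/2}\sum_{k,i}s^{-1}\psi(W_i^{(k)};\theta_0)+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\mathbf j^{-1}).
$$

**Theorem 3.** *Assume (C1)–(C3) and $p=1$. Fix $J\ge1$ and suppose that $m^{2J-1}\ll K\ll m^{2J+1}$. Then*
$$
\sqrt n(\tilde\theta_J-\theta_0)\xrightarrow{d}\mathcal N(0,e_J\,\mathbf j^{-1}),\qquad
e_J=\sum_{i=0}^J\frac{(2i+1)!}{4^i(i!)^2}=\prod_{i=1}^J\Big(1+\frac3{2i}\Big).
$$

Both theorems are proved in Appendix B.5. The table gives the variance relative to the full-data estimator. Its first row is the known result for averaging.

| Number of batches | Rigid $c$ | $p=1$ |
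|---|---|---|
| $K\ll n^{1/2}$ | $1$ | $1$ |
| $n^{1/2}\ll K\ll n^{3/4}$ | $1$ | $5/2$ |
| $n^{3/4}\ll K\ll n^{5/6}$ | $1$ | $35/8$ |
| $n^{1-1/(2J)}\ll K\ll n^{1-1/(2J+2)}$ | $1$ | $e_J$ |

**Remark 1.** The matrix $K^{-1}\sum_k\hat S_k^T\hat V_k^{-1}\hat S_k$ remains consistent for $\mathbf j$. Confidence regions therefore need no further summaries.

### 4.2 Asymptotic efficiency

Theorem 2 attains the full-data variance. The next result shows that the loss in Theorem 3 is a property of the summaries.

Take $\psi(W;\theta)=\sum_{r=0}^{4J+3}W_r\theta^r$, and let $\hat\theta_k$ be the real root nearest zero, or zero if there is none. Let $P_0$ be any law of $W$ with an infinitely differentiable, compactly supported density, such that $EW_0=0$ and $EW_1\ne0$. Put $\mathcal P_\delta=\{P:|dP/dP_0-1|\le\delta\}$, and let $\theta(P)$ be the root of $E_P\psi$ nearest zero.

**Theorem 4.** *Fix $J\ge1$ and suppose that $m^{2J-1}\ll K\ll m^{2J+1}$. For every small $\delta>0$ and every continuous loss $L(x)\ge0$ that is a nondecreasing function of $|x|$,*
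$$
\liminf_{m\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_\delta}E_PL\big(\sqrt n\{\check\theta-\theta(P)\}\big)\ \ge\ EL(Z),
\qquad Z\sim\mathcal N(0,e_J\,\mathbf j^{-1}).
$$
*The infimum is over all measurable functions of $T_1,\dots,T_K$, and $\mathbf j$ is evaluated at $P_0$.*

The proof is in Appendix B.6.

**Remark 2.** The proof of Theorem 3 is uniform over $\mathcal P_\delta$ for small $\delta$. Hence $\tilde\theta_J$ attains the bound for bounded $L$ as $\delta\to0$. The bound holds even when this $\psi$ is known to the Reduce-step. It does not apply to every particular $\psi$. If $\psi$ is known to be linear in $\theta$, for instance, the estimator of Lin and Xi (2011) reproduces the full-data estimator exactly.

## 5. Implementation

For $p=1$, the first correction is
$$
\Theta_1(\kappa)=\frac{\kappa_{110}-\kappa_{001}^2\,\kappa_{300}}{2\kappa_{010}} .
$$

In the rigid case, first transform $\psi$ and $\theta$ linearly so that the weighted means of $\hat S_k$ and $\hat V_k$ are $I$. This can be done on the summaries. With weighted sample covariances, put
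$$
D_{ab,r}=m\,\widehat{\operatorname{Cov}}(\hat V_{ab},\hat\theta_r),\qquad
C_{ab,r}=m\,\widehat{\operatorname{Cov}}(\hat V_{ab}-\hat S_{ab}-\hat S_{ba},\hat\theta_r),
$$
where the subscripts now denote coordinates. Then proceed as follows.

1. Form the pilot estimate $\tilde c=3\operatorname{sym}(C)-2\hat\kappa_{300}$, where sym averages over permutations of the indices.
2. Estimate $\Gamma$ in (1) from the residuals of the regression of $\hat V_k$ on $\hat\theta_k$. Set $\hat G_{abde}=\hat\Gamma_{ad,be}-\hat\Gamma_{ab,de}+\delta_{ad}\delta_{be}-\delta_{ab}\delta_{de}$.
3. Let $\hat c$ be the stationary point of $\|\mathcal G(\cdot)-\hat G\|^2$ nearest to $\tilde c$.

The first correction has coordinates
$$
\Theta_{1,r}=\tfrac12\sum_aD_{aa,r}-\tfrac14\sum_a\big(C_{aa,r}+2C_{ra,a}-\hat c_{raa}\big). \tag{7}
$$

The pilot is consistent when $K\gg m$, by (2) and identity (B.4) below. Near a rigid $c$, the criterion in Step 3 is strictly convex for all $\hat G$ close to $\mathcal G(c)$. With probability tending to one, Step 3 therefore evaluates one fixed smooth left inverse of $\mathcal G$, and the same inverse is used in every $\Theta_i$. The pilot only selects among separated solutions, such as $c$ and $-c$, so its noise does not enter the limit distribution.

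## 6. Two examples

### 6.1 Logistic regression

Let $x=(1,z^T)^T$, where $z$ is bounded, has a density and has dimension at least four. Take $\psi=x(y-\pi)$ with $\pi=(1+e^{-x^T\theta})^{-1}$, and suppose that the true slope vector is nonzero. Conditions (C1)–(C3) hold, and
$$
v=E\{\pi(1-\pi)xx^T\},\qquad E\psi^{\otimes3}=E\{\pi(1-\pi)(1-2\pi)x^{\otimes3}\}.
$$
The distinct entries of these integrands, together with the constant 1, are linearly independent analytic functions of $z$. Tilting the covariate law by them moves $(v,E\psi^{\otimes3})$ diffeomorphically over an open set. By Proposition 1, Theorem 2 applies to almost every covariate law in this family.

### 6.2 A scalar generalized estimating equation

Take each $W_i$ to be a subject with a bounded number of visits and bounded data. Consider a smooth marginal model with one parameter, a fixed working correlation, and a root selected as in (C3). If $K=n^{4/5}$, a weighted average generally has error of order $m^{-1}=n^{-1/5}$. Theorem 3 with $J=2$ gives error of order $n^{-1/2}$, with confidence intervals $(35/8)^{1/2}\approx2.09$ times as long as the full-data intervals.

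## 7. Concluding remarks

The three usual summaries support root-$n$ inference far beyond $K=n^{1/2}$. They generically lose no first-order information when $p\ge5$, and they lose an exactly quantified amount when $p=1$.

Several cases are not settled here. The theorems do not cover non-rigid tensors with $p\ge2$, which include $c=0$ and all tensors in dimensions two to four. They also omit the boundary $K\asymp n^{1/2}$ and, for $p=1$, the later boundaries $K\asymp m^{2J+1}$. The batches must have a common size and distribution, although a fixed number of known strata can be treated separately and then combined. Quantile regression and the Cox partial likelihood fall outside the conditions.

The results are asymptotic, and no numerical study is reported. High-order sample cumulants are sensitive to outliers, and the constants in Theorem 2 deteriorate near non-rigid tensors. The sample sizes at which the corrections become useful remain to be determined.

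## References

Almudevar, A., Field, C. and Robinson, J. (2000) The density of multivariate M-estimates. *Ann. Statist.*, 28, 275–297.

Amari, S. and Armstrong, J. (2014) Curvature of Hessian manifolds. *Differential Geom. Appl.*, 33, 1–12.

Barndorff-Nielsen, O. and Cox, D. R. (1979) Edgeworth and saddle-point approximations with statistical applications. *J. R. Statist. Soc.* B, 41, 279–312.

Berger, E., Bryant, R. and Griffiths, P. (1983) The Gauss equations and rigidity of isometric embeddings. *Duke Math. J.*, 50, 803–892.

Field, C. (1982) Small sample asymptotic expansions for multivariate M-estimates. *Ann. Statist.*, 10, 672–689.

Gu, J. and Chen, S. X. (2022) Weighted distributed estimation under heterogeneity. arXiv:2209.06482.

Guerre, E. and Wang, Y. (2026) Aggregating many estimators using estimated weights. arXiv:2609.19415.

Haldane, J. B. S. (1942) The mode and median of a nearly normal distribution with given cumulants. *Biometrika*, 32, 294–299.

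Jensen, J. L. (1995) *Saddlepoint Approximations*. Oxford University Press.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019) Communication-efficient distributed statistical inference. *J. Am. Statist. Ass.*, 114, 668–681.

Lin, N. and Xi, R. (2011) Aggregated estimating equation estimation. *Statist. Interface*, 4, 73–83.

Liu, Q. and Ihler, A. (2014) Distributed estimation, information loss and exponential families. arXiv:1410.2653.

Rosenblatt, J. D. and Nadler, B. (2016) On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 5, 379–404.

Stein, E. M. (1993) *Harmonic Analysis*. Princeton University Press.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer.

Withers, C. S. and Nadarajah, S. (2012) Nonparametric estimates of low bias. *REVSTAT*, 10, 229–283.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013) Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.*, 14, 3321–3363.

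Zhou, L. and Song, P. X.-K. (2017) Scalable and efficient statistical inference with estimating functions in the MapReduce paradigm for big data. arXiv:1709.04389.

## Appendix A. Notation and conditions

- **(C1)** The observations are independent and identically distributed, $E\psi(W;\theta_0)=0$, and $s$ and $v$ are nonsingular.
- **(C2)** The function $\psi(W;\cdot)$ is infinitely differentiable on a fixed ball around $\theta_0$. The supremum over this ball of the norm of $\psi$, and of each of its derivatives, has moments of all orders.
- **(C3)** For every $r,q>0$, with probability $1-O(m^{-q})$, $\hat\theta_k$ is a root of the batch equation lying within distance $r$ of $\theta_0$.

Put $h=m^{-1/2}$, $\epsilon=m^{-1}$ and $X_k=m^{1/2}\{T_k-(\theta_0,s,v)\}$. Let $\mathcal E_k$ be the event that $\hat\theta_k$ is a root and $|X_k|\le m^{1/4}$. Taylor's theorem and Rosenthal's inequality give $P(\mathcal E_k^c)=O(m^{-q})$ for every $q$, and show that $X_k1(\mathcal E_k)$ has bounded moments of all orders. Population cumulants use the weight
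$$
\omega_k=1(\mathcal E_k)\,|\det s|/|\det\hat S_k| .
$$
Since $K$ is polynomial in $m$, all $K$ events hold with probability tending to one.

Translating $\theta$ changes only $\kappa_{100}$. We therefore take $\theta_0=0$ and write $\psi(t)=\psi(W;t)$.

A *polynomial model* is one in which $\psi(t)$ is a polynomial in $t$ whose coefficient vector $W=(W_0,W_1,\dots)$ has an infinitely differentiable, compactly supported density. Let $Y$ list the monomials in $W$ of degrees $1,\dots,R$, with $R\ge2$, and let $\bar Y$ be its batch mean. We use two facts about such models.

First, on a small neighbourhood $\mathcal U$ of $EY$, the summary $T$ is a smooth function of $\bar Y$. It can replace the means of $W_0$, $W_1$ and $W_0W_0^T$ in a coordinate system on $\mathcal U$. The event $\bar Y\notin\mathcal U$ has exponentially small probability.

Second, the characteristic function of $Y$ decays polynomially (Stein, 1993, Chapter VIII), so $\bar Y$ has a bounded density for large $m$. That density has the saddlepoint expansion
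$$
m^{\dim(Y)/2}e^{-mI(y)}\{b_0(y)+\epsilon b_1(y)+\cdots\}
$$
to every order, uniformly on $\mathcal U$. Here $I$ is the Cramér transform, the $b_i$ are smooth, and $b_0>0$ (Barndorff-Nielsen and Cox, 1979; Jensen, 1995, Chapter 2).

## Appendix B. Proofs of the main theorems

### B.1 A generating function

For $\xi=(\lambda,\Lambda,M)$, with $\Lambda$ symmetric, put $\xi\cdot T=\lambda^T\hat\theta+\operatorname{tr}\Lambda\hat V+\operatorname{tr}M\hat S$. With square brackets denoting tensor contraction, define the formal power series
$$
\mathcal C(\xi)=\sum_{a+b+l\ge1}\frac{\kappa_{abl}[\lambda^a,\Lambda^b,M^l]}{a!\,b!\,l!},
$$
$$
g(t,\ell,\Lambda,M)=\log E\exp\{\ell^T\psi(t)+\psi(t)^T\Lambda\psi(t)-\operatorname{tr}M\dot\psi(t)\}.
$$

**Lemma 1.** *Each $\kappa_\alpha$ has an asymptotic expansion $\sum_{i\ge0}\epsilon^i\kappa_\alpha^{(i)}$, whose coefficients are given by*
$$
e^{m\mathcal C(\xi)}\ \propto\ \iint\exp\big[m\{\lambda^Tt+g(t,\ell,\Lambda,M)\}\big]\,d\ell\,dt. \tag{B.1}
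$$
*Here $\ell$ is imaginary and is integrated first. The right side denotes the formal Laplace expansion at $t=\ell=0$, and the constant of proportionality is free of $\xi$.*

*Proof.* On $\mathcal E_k$, repeated Taylor expansion of the batch equation writes $X_k$ and $\omega_k$ as polynomials in $h$ and in normalized centred means of products of derivatives of $\psi$. The remainder is $O(h^N)$ in every $L^q$, for any prescribed $N$. Each weighted cumulant of $X_k$ thus has an expansion in $h$. Its coefficients are universal polynomials in $s^{-1}$ and finitely many joint moments of the derivatives of $\psi$ at 0.

Each coefficient in (B.1) is likewise a continuous function of finitely many such moments. Truncation, smoothing and recentring approximate those moments by the moments of a polynomial model. It is therefore enough to compare coefficients in polynomial models.

In such a model, change variables on $\mathcal U$ from the mean of $W_0$ to the root $t$. The Jacobian is $|\det\hat S|$, so
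$$
E\Big[\frac{e^{m\xi\cdot T}}{|\det\hat S|};\ \bar Y\in\mathcal U\Big]
=\int e^{m\lambda^Tt}\,E\big[e^{m\operatorname{tr}\{\Lambda\bar V(t)+M\bar S(t)\}}\,\delta_0\{\bar\psi(t)\};\ \bar Y\in\mathcal U\big]\,dt .
$$
Here $\bar\psi(t)$, $\bar V(t)$ and $\bar S(t)$ are the batch means of $\psi$, $\psi\psi^T$ and $-\dot\psi$ at $t$. The symbol $\delta_0$ evaluates the density at zero, and $t$ ranges over a small ball.

For $\xi=O(h)$, dropping the restriction to $\mathcal U$ on the right causes an exponentially small error. Indeed, the last observation has a bounded density for $\psi(t)$ and moves $\bar Y$ by only $O(1/m)$. Fourier inversion then turns the inner expectation into a constant times $\int e^{mg}\,d\ell$. Laplace's method gives (B.1), and the logarithm of a Laplace expansion is $m$ times a series in $\epsilon$. ∎

### B.2 An inversion lemma

Suppose that we have a list of *parameters* and a list of *retained cumulants*. Each is assigned a positive integer *level*, with finitely many at each level, and the following properties hold.

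- **(P1)** For retained $\alpha$, $\kappa^{(i)}_\alpha$ is a smooth function of the parameters of level at most $\operatorname{level}(\alpha)+2i$.
- **(P2)** For $r\ge2$, the parameters of level at most $r$ are a smooth function of the retained $\kappa_\alpha^{(0)}$ of level at most $r$. This function is defined on a full neighbourhood of those values.

**Lemma 2.** *Every smooth function $F$ of the parameters of level at most $r$, where $r\ge2$, satisfies*
$$
F=\sum_{i=0}^J\epsilon^iF_i(\kappa)+O(\epsilon^{J+1})
$$
*for every $J$. Each $F_i$ is a smooth function of the retained cumulants of level at most $r+2i$.*

*Proof.* By (P2), $F=F_0(\kappa^{(0)})$ for a smooth $F_0$. By Taylor's theorem and (P1), $F-F_0(\kappa)$ has an expansion $\sum_{i\ge1}\epsilon^iG_i$, where $G_i$ is a smooth function of the parameters of level at most $r+2i$. Apply the same argument to each $G_i$, and use induction on $J$. ∎

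### B.3 Proof of part (a) of Theorem 1

Retain the $\kappa_{abl}$ with $l\le1$, other than $\kappa_{100}$, and let their level be their order. We work modulo terms of degree two in $M$.

*Step 1: the parameters.* Let $\ell(t)$ be the formal solution of $E\{\psi(t)e^{\ell^T\psi(t)}\}=0$ with $\ell(0)=0$, and put $\rho(t)=-\log Ee^{\ell(t)^T\psi(t)}$. Let $E_t$ denote expectation tilted by $e^{\ell(t)^T\psi(t)+\rho(t)}$. Let $A(t)$ be $-\dot\psi(t)$ minus the linear function of $\psi(t)$ that makes it uncorrelated with $\psi(t)$ under $E_t$. Put
$$
\mu_r(t)=E_t\,\psi(t)^{\otimes r},\qquad \nu_r(t)=E_t\{\psi(t)^{\otimes r}\otimes A(t)\},
$$
so that $\mu_1=0$ and $\nu_1=0$.

The parameters are the Taylor coefficients of these series. A coefficient of degree $a$ in $t$ has level $a+\lceil r/2\rceil$ for $\mu_r$, and level $a+\lceil r/2\rceil+1$ for $\nu_r$.

After a translation of $\ell$, we have $g=-\rho(t)+g_t$, where
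$$
g_t=\log E_t\exp(\ell^T\psi+\psi^T\Lambda\psi+\operatorname{tr}MA).
$$
Integrating out $\ell$ in (B.1) gives
$$
e^{m\mathcal C(\xi)}\propto\int\exp\Big[m\Big\{\lambda^Tt-\rho(t)+\sum_{i\ge0}\epsilon^iL_i(t,\Lambda,M)\Big\}\Big]dt. \tag{B.2}
$$
Here $L_0$ is the stationary value of $g_t$ in $\ell$, so $L_0(t,0,0)=0$. For $i\ge1$, $L_i$ is a function of the $\ell$-derivatives of $g_t$ of order at most $2i$ at the stationary point.

A derivative in $\Lambda$ adds at most two factors $\psi$ to a moment. A derivative in $M$ adds one factor $A$ or, through the stationary point, one factor $\psi$. The coefficient of $\Lambda^bM^l$ in $L_i$ therefore involves only $\mu_r$ with $r\le2i+2b+l$ and, when $l=1$, $\nu_r$ with $r\le2i+2b$. Hence the coefficient of $t^a\Lambda^bM^l$ in $L_i$ has level at most $a+i+b+l$.

*Step 2: the series $\rho$.* Differentiation gives $\nabla\rho=\nu_0^T\ell(t)$. Undoing the tilt gives $e^{\rho}=E_te^{-\ell(t)^T\psi}$. Thus
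$$
\rho(t)=\log E_t\exp\{-\nabla\rho(t)^T\nu_0(t)^{-1}\psi(t)\}. \tag{B.3}
$$
Let $\rho_r$ be the homogeneous part of degree $r$, so that $\rho_2=t^T\mathbf jt/2$. For $r\ge3$, the part of degree $r$ of the right side contains $\rho_r$ only through $t^T\nabla\rho_r=r\rho_r$.

It follows that $(1-r)\rho_r$ is determined by the lower parts of $\rho$, the coefficients of $\nu_0$ of degree at most $r-2$, and the coefficients of $\mu_q$ of degree at most $r-q$, for $2\le q\le r$. By induction, $\rho_r$ has level at most $r-1$.

*Step 3: property (P1) and the bias.* Substitute $t=hx$ and $\xi=h\xi'$ in (B.2). The term $\epsilon^it^a\Lambda^bM^l$ acquires the factor $h^{2i+a+b+l-2}$. The terms with negative powers of $h$ do not involve $x$, and they leave the integral. Since $\kappa_\alpha^{(i)}$ appears at the power $h^{|\alpha|+2i-2}$, Steps 1 and 2 give (P1).

For $\kappa_{100}^{(i)}$ we may set $\Lambda=M=0$. Only two kinds of term then contribute: $\rho_r$ with $r\le2i+1$, and the coefficient of $t^a$ in $L_{i'}$ with $i'\ge1$ and $a+2i'\le2i+1$. Both have level at most $2i$. So the bias coefficient $\kappa_{100}^{(i)}$ has level at most $2i$.

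*Step 4: property (P2).* At $\epsilon=0$, $\mathcal C$ is the Legendre transform in $t$ of $\rho-L_0$. This transform is smoothly invertible on Taylor polynomials of any order $r\ge2$. It therefore suffices to recover the following smoothly from $L_0$ at fixed $t$, and then to differentiate in $t$:

- $\mu_{2b-1}$ and $\mu_{2b}$ from the terms of degree at most $b$ in $(\Lambda,M)$;
- $\nu_{2b-1}$ and $\nu_{2b}$ from the terms of degree at most $b+1$.

The linear terms give $\mu_2$ and $\nu_0$. Put $\beta_\Lambda=\mu_2^{-1}\mu_3[\Lambda]$. Twice the quadratic term in $\Lambda$ is
$$
\mu_4[\Lambda^2]-(\operatorname{tr}\Lambda\mu_2)^2-\mu_3[\Lambda]^T\mu_2^{-1}\mu_3[\Lambda],
$$
which becomes (1) after standardization. Antisymmetrizing gives $\mathcal G(c)$. Rigidity provides a smooth local left inverse, which gives $\mu_3$ and then $\mu_4$. Since $\nu_1=0$, the term $\Lambda M$ gives $\nu_2$.

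For the higher terms, the stationary point at $M=0$ is $\ell=-\beta_\Lambda+O(|\Lambda|^2)$. A factor $\psi$ arising from the $O(|\Lambda|^2)$ part uses at least two powers of $\Lambda$. The two highest moments in each term therefore come only from powers of $\psi^T\Lambda\psi-\beta_\Lambda^T\psi$. Up to terms already recovered, $b!$ times the coefficients of $\Lambda^b$ for $b\ge3$, and of $\Lambda^bM$ for $b\ge2$, are
$$
\mu_{2b}[\Lambda^b]-b\,\mu_{2b-1}[\beta_\Lambda,\Lambda^{b-1}],\qquad
\nu_{2b}[\Lambda^b]-b\,\nu_{2b-1}[\beta_\Lambda,\Lambda^{b-1}].
$$

Both are linear in the unknown tensors, and we claim that the linear map is injective. Standardize so that $\mu_2=I$. Suppose that symmetric tensors $Q$ and $U$ satisfy $Q[\Lambda^b]=b\,U[\beta_\Lambda,\Lambda^{b-1}]$ for all $\Lambda$. Polarizing at $(\Lambda_1,\Lambda_2,zz^T,\dots,zz^T)$ gives
$$
\begin{aligned}
Q[\Lambda_1,\Lambda_2,z^{2b-4}]={}&U[\beta_{\Lambda_1},\Lambda_2,z^{2b-4}]+U[\beta_{\Lambda_2},\Lambda_1,z^{2b-4}]\\
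&+(b-2)\,U[\beta_{zz^T},\Lambda_1,\Lambda_2,z^{2b-6}].
\end{aligned}
$$
The left side and the last term are symmetric in the four indices carried by $\Lambda_1$ and $\Lambda_2$. Hence (3) is symmetric for the 3-tensor $U[z^{2b-4}]$, and rigidity makes this tensor zero. As $z$ is arbitrary, $U=0$, and then $Q=0$. Least squares now supplies smooth left inverses, which proves (P2).

Applying Lemma 2 to each $\kappa_{100}^{(i)}$, with $r=2i$, proves part (a).

*The formulas of Section 5.* Take $s=v=I$. The limits of $C$ and $D$ are the derivatives at zero of $\nu_0^{-1}\mu_2\nu_0^{-T}$ and $\mu_2$, and $\kappa_{300}^{(0)}[t^3]=-6\rho_3$. The cubic part of (B.3) reads $-2\rho_3=C[t^3]/2-c[t^3]/6$, so
$$
c=3\operatorname{sym}(C)-2\kappa_{300}^{(0)}. \tag{B.4}
$$
Also $L_1(t,0,0)=-\frac12\log\det\mu_2(t)$. By (B.2), coordinate $r$ of $\kappa_{100}^{(1)}$ is $\frac12\sum_a\{(\kappa^{(0)}_{300})_{raa}-D_{aa,r}\}$. Substituting (B.4) gives (7). ∎

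### B.4 Proof of part (b) of Theorem 1

Write $\psi(t)=\sum_rW_rt^r$ as a formal series. Give $W_r$ grade $r+1$, and add grades in products. By rescaling, it is enough to compute at $s=v=1$.

*Step 1: the terms of highest grade.* In (B.1), multiply $(t,\ell,\lambda)$ by $h$ and $(\Lambda,M)$ by $h^2$. Every monomial in $W$ of grade $w$ then occurs with the factor $h^w$. The coefficient of $h^{w-2}$ in $m\mathcal C$ collects the $\kappa_\alpha^{(i)}$ with $\operatorname{grade}(\alpha)+2i=w$, and it involves only moments of grade at most $w$.

The leading exponent is $\lambda t+\ell^2/2-\ell t+\Lambda+M$. Integration against it amounts to setting $t=\lambda+N$ and $\ell=t+\sqrt{-1}\,N'$, with independent standard normal $N$ and $N'$. Averaging over $N'$ replaces $\Lambda$ by $\Lambda-\frac12$.

Let $\Pi_w(\lambda,\Lambda,M)$ be the expectation of the part of grade $w$ of
$$
\exp\{\lambda\psi(\lambda)+\Lambda\psi(\lambda)^2-M\dot\psi(\lambda)\}. \tag{B.5}
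$$
For $w\ge3$, the coefficient of $h^{w-2}$ in $m\mathcal C$ is therefore
$$
E_N\,\Pi_w(\lambda+N,\Lambda-\tfrac12,M)+\text{terms in moments of grade less than }w, \tag{B.6}
$$
up to a constant free of $\xi$. In particular, the limiting cumulants of grade $w$ are generated by $\Pi_w$, apart from terms of lower grade.

*Step 2: a rank calculation.*

**Lemma 3.** *Fix $w\ge3$. Consider the coefficients of $\lambda^a\Lambda^bM^l$ in (B.5) with $a+2b+2l=w$, omitting $\lambda^w$ when $w$ is even. They are linearly independent polynomials in $W_0,\dots,W_{w-1}$.*

*Proof.* Put $y=t\psi(t)$ and $z=t\dot y-y$, and let $[t^w]$ extract a coefficient. A linear relation has the form
$$
[t^w]\,\mathcal L(y,z)=0\quad\text{for all }W,\qquad \mathcal L(y,z)=e^yQ(y^2,z),\quad \deg Q\le w/2 .
$$
Differentiating in the coefficients of $t^i$ and $t^{i'}$ in $y$ gives
$$
[t^{w-i-i'}]\{\mathcal L_{yy}+(i+i'-2)\mathcal L_{yz}+(i-1)(i'-1)\mathcal L_{zz}\}=0 .
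$$
Compare $(i,i')=(1,r-1)$ with $(2,r-2)$, for $4\le r\le w$. This shows that $Q_{zz}(y^2,z)=O(t^{w-3})$.

Now take $y=a_1t+a_2t^2$, so that $y^2=a_1^2t^2+O(t^3)$ and $z=a_2t^2$. A nonzero lowest homogeneous part of $Q_{zz}$ would appear at a power of $t$ no greater than $w-4$. Hence $Q_{zz}=0$.

So $\mathcal L=e^y\{A(y)+B(y)z\}$, where $A$ and $B$ are even polynomials of degrees at most $w$ and $w-2$. Choose $F$ with $F'=e^yB$. Since $[t^w]\{F'(y)t\dot y\}=w[t^w]F(y)$, the relation becomes
$$
[t^w]\Phi(y)=0,\qquad \Phi=e^y(A-yB)+wF .
$$
The polynomials $[t^w]y^r$, for $1\le r\le w$, are nonzero and have different degrees in $W$. Hence $\Phi'(y)=O(y^w)$.

Write $A_r$ and $B_r$ for the coefficients of $y^r$. The odd and even parts of $e^{-y}\Phi'$ give
$$
(2i+2)A_{2i+2}=B_{2i}\quad(2i+1<w),\qquad A_{2i}+(w-1-2i)B_{2i}=0\quad(2i<w).
$$
If $w$ is odd, the second equation gives $A_{w-1}=0$, and downward recursion gives $A=B=0$. If $w$ is even, $A_0=0$ by assumption, and upward recursion gives the same conclusion. ∎

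*Step 3: inversion.* Take as parameters the Taylor coefficients of $E\psi(t)^r$, for $r\ge1$. The coefficient of $t^a$ has level $r+a$, which is its grade. Retain the $\kappa_{abl}$ with $l\le1$, other than $\kappa_{100}$ and the $\kappa_{2r,0,0}$, and let their level be their grade.

We have $E(\psi^r\dot\psi)=(r+1)^{-1}\,dE\psi^{r+1}/dt$. Modulo $M^2$, the series $g$ therefore depends only on these parameters. Step 1 then gives (P1) for every $\alpha$ with $l\le1$, retained or not.

At level two, the retained limits are $v$ and $s$. At each level $w\ge3$ there are exactly $w$ parameters and $w$ retained cumulants. By (B.6) and Lemma 3, they are related by a nonsingular linear map, plus terms of lower level. This proves (P2), with rational inverses. Lemma 2, applied to $\kappa_{100}^{(i)}$ with $r=2i+1$, gives (4).

*Step 4: the derivative.* Let $a_i$ be the derivative in (5), and put $a_0=1$. By Step 3, we can vary the parameters of level $w=2i+1$ so that $\Pi_w$ changes in the direction $\lambda^w/w!$, with lower levels fixed.

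Consider the $\kappa_\alpha^{(i')}$ with $\operatorname{grade}(\alpha)+2i'\le w$. By (B.6), the only ones that change are the $\kappa^{(i-r)}_{2r+1,0,0}$, for $0\le r\le i$, and they do so at rate $1/\{2^{i-r}(i-r)!\}$. Equation (4) is an identity of power series in $\epsilon$. Differentiating its coefficient of $\epsilon^i$ gives
$$
\sum_{r=0}^i\frac{a_r}{2^{i-r}(i-r)!}=0\qquad(i\ge1).
$$
Thus $\sum_ra_rx^r=e^{-x/2}$. Undoing the rescaling gives (5). The formula for $\Theta_1$ in Section 5 follows from (B.6) with $w=3$. ∎

### B.5 Proofs of Theorems 2 and 3

The weights $\omega_k$ are bounded and tend to 1 in every $L^q$. Each weighted sample moment of $X_k$ therefore has error $O_p(K^{-1/2})$, and so does each weighted sample cumulant. Rescaling gives (2). By (4),
$$
\tilde\theta_J-\theta_0=\hat\kappa_{100}-\kappa_{100}+\sum_{i=1}^Jm^{-i}\{\Theta_i(\hat\kappa)-\Theta_i(\kappa)\}+O(m^{-J-1}). \tag{B.7}
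$$
In both theorems $K\ll m^{2J+1}$, so the last term is $o(n^{-1/2})$.

*Theorem 2.* The integer $J$ is bounded, so we may take it to be fixed along a subsequence. By (2), every cumulant of order at most $2J$ is estimated consistently. The correct inverse of $\mathcal G$ is selected with probability tending to one. Each term of the sum in (B.7) is then
$$
O_p(m^{-i}m^{i-1}K^{-1/2})=o_p(n^{-1/2}).
$$
The variable $\omega_k\sqrt m(\hat\theta_k-\theta_0)$ differs from $m^{-1/2}\sum_is^{-1}\psi(W_i^{(k)};\theta_0)$ by $o(1)$ in $L^2$. After centring, these differences are independent across batches and have average $o_p(K^{-1/2})$. This gives the stated linear representation.

*Theorem 3.* By (2), every cumulant of order at most $2J+1$ is estimated consistently. The only argument of $\Theta_i$ that has order $2i+1$ is $\kappa_{2i+1,0,0}$. The other arguments contribute $o_p(n^{-1/2})$, as above.

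Put $Z_k=(m\mathbf j)^{1/2}(\hat\theta_k-\theta_0)1(\mathcal E_k)$, whose moments tend to those of $\mathcal N(0,1)$. At that law, the influence function of the $r$th cumulant is the Hermite polynomial $H_r$. By (5) and the delta method,
$$
(n\mathbf j)^{1/2}(\tilde\theta_J-\theta_0)=K^{-1/2}\sum_k\{f_J(Z_k)-Ef_J(Z_k)\}+o_p(1),
\qquad f_J=\sum_{i=0}^J\frac{(-1)^i}{2^i\,i!}H_{2i+1}.
$$
Lyapunov's theorem applies. The $H_r$ are orthogonal with squared norms $r!$, so the limiting variance is $e_J$. ∎

### B.6 Proof of Theorem 4

Rescale so that $s=v=1$ under $P_0$, and keep the centring of $X_k$ at $P_0$. Take $R=4J+4$ in Appendix A, and let $dP_\eta\propto e^{\eta^TY}dP_0$. For small $\eta$ we have $P_\eta\in\mathcal P_\delta$, and all the preceding expansions are uniform in $\eta$.

*Step 1: local alternatives.* Call a cumulant of grade at most $R$ *free* unless it is of the form $\kappa_{2r,0,0}$. Any $l$ is allowed here.

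The means of $Y$ are local coordinates for $\eta$. We may replace them by $\theta(P_\eta)$ and the remaining moments of the Taylor coefficients of $\psi$ at $\theta(P_\eta)$. In these coordinates the map to the free limiting cumulants is triangular by grade. Its diagonal blocks have full row rank: this is immediate at grades one and two, and follows from Lemma 3 at higher grades.

Truncate each cumulant expansion after $\epsilon^J$. By the implicit function theorem, for large $m$ any small change in the free cumulants can be realized by a small $\eta$, with error $O(m^{-J-1})$.

Let $\Omega$ be the limiting covariance matrix of $X_k$ under $P_0$. Let $u$ be the unit vector selecting the $\hat\theta$ coordinate, so that $u^T\Omega u=1$. Fix $b=(b_0,\dots,b_J)$. For $0\le i\le J$, change the cumulant tensor of order $2i+1$ by
$$
b_i\,m^{i-1/2}K^{-1/2}(\Omega u)^{\otimes(2i+1)},
$$
and leave the other free cumulants unchanged. All the entries changed are free, and the changes tend to zero because $K\gg m^{2J-1}$. Call the resulting law $P_{m,b}$. By (4) and (5),
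$$
\sqrt n\,\theta(P_{m,b})\longrightarrow\sum_{i=0}^J\frac{(-1)^i}{2^i\,i!}\,b_i. \tag{B.8}
$$

*Step 2: the cumulants that are not free.* For $r\le J+1$, Lemma 2 gives
$$
\kappa_{2r,0,0}=\sum_{i=0}^J\epsilon^iF_i(\kappa)+O(\epsilon^{J+1}),
$$
where $F_i$ involves free cumulants of grade at most $2r+2i\le R$. Those that were changed have odd order, hence order at most $2r+2i-1$. So $\kappa_{2r,0,0}$ changes by $O(m^{r-3/2}K^{-1/2}+m^{-J-1})$.

On the scale of $X_k$, it follows that the even cumulants of order at most $2J+2$ change by $o(K^{-1/2})$. The cumulant of order $2i+1$ changes by $K^{-1/2}\{b_i(\Omega u)^{\otimes(2i+1)}+o(1)\}$.

*Step 3: the likelihood ratio.* Let $\gamma$ collect the differences between the weighted cumulants of $X_k$ and those of $\mathcal N(0,\Omega)$, through order $2J+2$. Under $P_0$ and $P_{m,b}$ we have $\gamma=O(h)$, and each higher cumulant is $O(h^{2J+1})$.

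Let $\phi$ be the $\mathcal N(0,\Omega)$ density. Tilt the saddlepoint density of $\bar Y$ by $\eta$, and integrate out the coordinates other than $T$ by Laplace's method. On $|x|\le\log m$, this expresses the weighted density of $X_k$ as $\phi(x)$ times a polynomial of bounded degree, with error $\phi(x)\,O(h^{2J+1})(1+|x|)^q$ for some fixed $q$. The complementary region has probability smaller than every power of $m^{-1}$.

The Hermite coefficients of this polynomial are determined by the moments. To the same accuracy, it therefore equals
$$
\phi^{-1}\exp\Big\{\sum_\alpha\gamma_\alpha(-\partial)^\alpha/\alpha!\Big\}\phi ,
$$
truncated at degree $2J$ in $\gamma$.

We have $(-u^T\Omega\nabla)^r\phi(x)=H_r(u^Tx)\phi(x)$ and $h^{2J+1}=o(K^{-1/2})$. The weight $1/|\hat S|$ cancels from a likelihood ratio, apart from a constant. By Step 2, the log likelihood ratio of one summary, on $|x|\le\log m$, is therefore
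$$
\text{constant}+K^{-1/2}\Big\{\sum_{i=0}^J\frac{b_iH_{2i+1}(u^Tx)}{(2i+1)!}+o(1)(1+|x|)^{q'}\Big\}
$$
for some fixed $q'$.

Conditioning every batch on this region changes the product laws by $o(1)$ in total variation. Let $\chi(x)$ be the expression in braces. Normalization makes the constant equal to $-K^{-1/2}E\chi-\operatorname{Var}(\chi)/(2K)+o(K^{-1})$ under $P_0$. Summing over batches proves local asymptotic normality in $b$, with diagonal information matrix whose entries are $1/(2i+1)!$.

For the functional (B.8), the information bound is
$$
\sum_{i=0}^J\frac{(2i+1)!}{4^i(i!)^2}=e_J .
$$
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximum risk below by the risk of a centred normal variable with this variance. ∎

### B.7 Proof of Proposition 1

Failure of rigidity is the vanishing of all maximal minors of a matrix that is linear in $c$. It suffices to find one rigid tensor in each dimension.

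*The case $p=5$.* Identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices, and take $c[X^3]=\operatorname{tr}X^3$. This tensor is invariant under $SO(3)$, so the kernel of the derivative of $\mathcal G$ is a representation of $SO(3)$. Every nonzero such representation has a nonzero vector fixed by $SO(2)$. It is therefore enough to prove injectivity on $SO(2)$-invariant tensors.

Under $SO(2)$ we have $\mathbb R^5=\mathbb R\oplus\mathbb C\oplus\mathbb C$, with frequencies 0, 1 and 2. The invariant cubic forms are
$$
a_0x_0^3+3a_1x_0|z_1|^2+3a_2x_0|z_2|^2+3\operatorname{Re}(\zeta z_1^2\bar z_2),\qquad a_0,a_1,a_2\in\mathbb R,\ \zeta\in\mathbb C .
$$
Let $x,y,z$ be unit vectors in the three summands, and let $y',z'$ be the rotations of $y,z$ through a right angle in their planes. Direct evaluation gives
$$
\begin{gathered}
\mathcal G(z,z,z',z')=a_2^2,\qquad \mathcal G(x,x,z,z)=a_0a_2-a_2^2,\\
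\mathcal G(y,y,y',y')-2\,\mathcal G(y,y,z,z)=a_1^2-2a_1a_2,\qquad
\mathcal G(y,y,x,z)=(a_2-a_1)\operatorname{Re}(\zeta y^2\bar z).
\end{gathered}
$$
Their differentials determine those of $a_2,a_0,a_1,\zeta$ in turn, provided that $a_2\ne0$ and $a_1\ne a_2$. For $\operatorname{tr}X^3$, with $x=\operatorname{diag}(-1,-1,2)/\sqrt6$, we have $a_1=1/(2\sqrt6)$ and $a_2=-1/\sqrt6$. So this tensor is rigid.

*From $p$ to $p+1$.* Let $c$ be rigid. Its cubic form is odd and nonzero, so it is not constant on the unit sphere. We may therefore choose an orthonormal basis with $c_{133}\ne0$.

Let $A=\operatorname{diag}(1,1,0,\dots,0)$. Add a coordinate 0, and for small $\delta>0$ extend $c$ by
$$
c_{0ab}=\delta A_{ab},\qquad c_{00a}=0,\qquad c_{000}=\delta^{-2}.
$$
Write an element of the kernel as $U_{abd}$, $U_{0ab}=\delta B_{ab}$, $U_{00a}=u_a$ and $U_{000}=\delta^{-2}\tau$. Multiply the symmetry equations for (3) that have one index 0 by $\delta^{-1}$, and those that have two indices 0 by $\delta$. As $\delta\to0$, the equations tend to the following linear system:

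- $(U_{abd})$ lies in the kernel for the original tensor $c$;
- $\sum_r(A_{ar}U_{rbd}+B_{ar}c_{rbd})+u_aA_{bd}$ is symmetric in $(a,b)$;
- $B+\tau A=0$.

The first condition gives $U_{abd}=0$. The second, at $(a,b,d)=(1,3,3)$, then gives $\tau c_{133}=0$, so $\tau=0$ and $B=0$. It reduces to $u_aA_{bd}=u_bA_{ad}$, which forces $u=0$ because $A$ has rank two. The limiting system has only the zero solution, and so does the system for small $\delta>0$. ∎
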